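# Algorithm Estimation with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Hu showed that the loss of a weighted nearest neighbor rule can be estimated from a number of labels independent of the size of the training set. We determine how far this extends among all learners whose predictions are linear in the training labels, a family that includes least squares and kernel ridge regression. For every such learner with bounded squared loss, the label complexity at fixed accuracy lies between $\Omega(\lambda^{2/3})$ and $O(1+\lambda^2)$, up to a constant factor in the accuracy. Here $\lambda$ is an approximate $\ell_1$ norm of the coefficients of the loss. A tester restricted to a pool of $M$ unlabeled examples also needs $\Omega(\lambda/\sqrt{\log M})$ labels. Each of these three bounds is attained.

As applications, we show that estimating the error of degree-$d$ least squares takes $2^{\Theta(d)}$ labels on the hypercube and $\log^{\Theta(1)}d$ labels on the discrete circle. We also show that a linear learner whose loss is bounded and cheap to estimate must be close to a weighted nearest neighbor rule with signed weights of small total magnitude. Locality ceases to be necessary as soon as predictions may be quadratic in the labels.

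## 1 Introduction

Imagine that you hold a large unlabeled data set and have settled on a regression method for it. Labels are expensive, so you would like to buy a handful first and find out how accurate the method would be with all of them. Blum and Hu [BH18] call this *algorithm estimation*. They solve it with $O(p/\epsilon^2)$ labels for the $p$th-power loss of any rule that predicts a weighted average of training labels. We ask two questions about the limits of this result.

**Signed weights:** Least squares, kernel ridge regression and smoothing splines also predict a weighted sum of labels, with weights computed from unlabeled data. However, their weights can be negative. The tester of [BH18] samples training points in proportion to their weights, so with signed weights its variance grows with their total magnitude. Because of cancellation, this magnitude can be huge even when the loss is bounded for every labeling. Can an adaptive tester take advantage of the cancellation?

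One saving is always available: we can first discard any part of the weights that has little effect on every labeling. We prove that after this step, sampling is optimal up to a polynomial. The statement holds for each learner, training set and distribution separately.

**Locality:** Blum and Hu attribute the success of their approach to the local nature of nearest neighbor predictions. Is locality necessary? A tester has to output only one average, and it may read the labels of test points, so its task could be much easier than prediction. We show that for linear learners it is at most polynomially easier. For nonlinear learners, the gap can be as large as $O(1)$ labels against a constant fraction of the training set.

## 2 Our Results

The squared loss of a linear learner is a quadratic form in the labels. Its *weight* $\lambda_\epsilon$ is the least $\ell_1$ norm of a matrix that $\epsilon$-approximates its coefficients (Section 3.2). Our main theorem (Theorem 3) concerns any bounded loss of this kind and any fixed $\epsilon$. It states that $O(1+\lambda_{\epsilon/2}^2)$ queries suffice, while every tester with $M$ unlabeled examples needs
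$$\Omega\left(\max\left\{\lambda_{80\epsilon}^{2/3},\ \frac{\lambda_{80\epsilon}}{\sqrt{\log M}}\right\}\right)$$
queries. Theorem 5 shows that the lower bound is tight up to a constant factor, for pool sizes ranging from polynomial to unlimited. Theorem 6 does the same for the upper bound.

The main tool is the Rounding Lemma (Lemma 1). It turns a dual certificate that the weight is large into two distributions on labelings that are hard to tell apart.

For the $p$th-power loss with $p$ even, Theorem 7 gives a converse to the weighted nearest neighbor result of [BH18]. Under a moment bound, a linear learner can be estimated with few labels if and only if it is close to a rule with small total absolute weight.

Theorem 8 treats least squares with low-degree polynomials. Its loss is the squared distance from the target to a linear class, so these are also bounds for distance approximation. In contrast to unions of $d$ intervals, trigonometric polynomials of degree $d$ in one variable admit no bound independent of $d$.

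Theorem 10 shows that linearity cannot be dropped. It gives two learners on $N$ training points whose loss can be estimated with $\mathrm{poly}(1/\epsilon)$ queries. The first is quadratic in the labels, and approximating its predictions takes $\Omega(\log N)$ labels. The predictions of the second take $\Omega(N)$ labels.

Our lower bounds allow the tester to know the distribution and to be fully adaptive. The testers in Theorems 5 and 7 work in the active model, while those in Theorems 3, 8 and 10 use query access. We do not determine the best dependence on $\epsilon$, and our converse does not cover odd $p$ or majority votes.

## 3 Preliminaries and Related Work

### 3.1 Learners and Testers

Let $X$ be a finite ground set with a distribution $\mathcal D$, and let $f\in\{\pm1\}^X$ be the target. A learner reads the labels of a set $S\subseteq X$ of $N$ points and outputs $h_f:X\to\mathbb R$. Its $p$th-power loss is
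$$\mathrm{loss}_p(f)=\mathbb E_{x\sim\mathcal D}|h_f(x)-f(x)|^p .$$

An *$\epsilon$-tester* for a known function $Q:\{\pm1\}^X\to\mathbb R$ queries labels and, for every $f$, outputs $Q(f)\pm\epsilon$ with probability at least $2/3$. Taking $Q=\mathrm{loss}_p$ for a fixed $S$ gives the first of the three models in [BH18]. Taking its expectation over $S$ gives the third.

A tester uses *$q$ queries on $M$ unlabeled examples* if it makes at most $q$ queries, all in a set of at most $M$ points chosen independently of $f$. In the active model [BBBY12], this set consists of $S$ and fresh draws from $\mathcal D$. With *query access*, it is all of $X$. We assume $q\ge1$ and $M\ge2$, and write
$$\Gamma(q,M)=q\sqrt{\min\{q,\log M\}}.$$

We identify a function on $\{\pm1\}^X$ with its multilinear extension. Its value at $z\in[-1,1]^X$ is its expectation over independent signs with means $z_i$. We let $K=[-\frac12,\frac12]^X$.

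### 3.2 Linear Learners and Their Weight

A learner is *linear* if $h_f(x)=\sum_{i\in S}w(x,i)f(i)$ for real weights that do not depend on $f$. Its squared loss then has the form
$$Q(f)=c+f^{\mathsf T}Af,$$
where $A$ is symmetric with zero diagonal. So does the expectation of this loss over $S$. We call any such $Q$ a *quadratic form*.

Let $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\|A\|_{\infty\to1}=\max_{u,v\in[-1,1]^X}u^{\mathsf T}Av$. The *weight* of $Q$ at scale $\delta$ is
$$\lambda_\delta(Q)=\min\{\|A'\|_1:\ \|A-A'\|_{\infty\to1}\le\delta\}.$$
For a weighted average, as considered in [BH18], we have $\lambda_0\le4$.

A *sign correlation* is a matrix $Z=\mathbb E[uv^{\mathsf T}]$, where $(u,v)$ is a random pair of vectors in $\{\pm1\}^X$. Sign correlations form the unit ball of the norm dual to $\|\cdot\|_{\infty\to1}$.

### 3.3 Earlier Work

Backurs, Blum and Gupta [BBG20] study local prediction and error estimation for Lipschitz functions and Nadaraya–Watson estimators. They note that local prediction yields error estimation. Kong and Valiant [KV18] estimate the error of the best linear predictor in dimension $d$ from $O(\sqrt d)$ random examples when the data are isotropic.

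The closest lower bounds come from quantum query complexity, where bounded quadratic polynomials correspond to one-query algorithms through Grothendieck's inequality [AAIKS16]. Aaronson and Ambainis [AA15] proved a $\tilde\Omega(\sqrt n)$ bound for the form given by the $n\times n$ Hadamard matrix. Later work on such forms combines Gaussian inputs with bounds on low-level Fourier coefficients [RT19, CHLT19, Tal20, SSW21, BS21]. We use that method, including the Gaussian interpolation of Bansal and Sinha [BS21].

Those lower bounds start from particular matrices, such as Hadamard or random orthogonal matrices, which come with a natural hard distribution. Our contribution is to obtain a hard distribution for every form of large weight, by combining duality with Krivine's power series construction [Kri77]. We know of no earlier characterization of the query complexity of each bounded quadratic form.

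## 4 The Rounding Lemma

The expected output of a tester is a polynomial of possibly high degree that approximates $Q$. Keeping only its quadratic terms may multiply the error by a factor that grows with the degree. The following lemma finds a quadratic approximation while losing only a constant.

**Lemma 1 (Rounding Lemma).** *Let $Q(z)=c+z^{\mathsf T}Az$ be a quadratic form, and let $P$ be a multilinear polynomial with $|P-Q|\le\delta$ on $K$. Then every sign correlation $Z$ satisfies*
$$|\langle A,Z\rangle|\le40\delta+3\max_{z\in K}\sum_{i,j}|Z_{ij}|\,|\partial_{ij}P(z)|.\tag{1}$$
*Consequently, $\lambda_{40\delta}(Q)\le3\max_{z\in K}\|\nabla^2P(z)\|_1$.*

*Proof.* Take the Gaussian vectors $(G,H)$ of Lemma 2 below, and define a random point $z\in K$ by
$$z_i=\tfrac14(\sin G_i+\sin H_i).$$
A centered Gaussian pair $(a,b)$ with variances $\pi/2$ and covariance $r$ satisfies $\mathbb E[\sin a\sin b]=e^{-\pi/2}\sinh r$. Hence at $\theta=\pm1$ we have $\mathbb E_\theta[\sin G_i\sin H_j]=\pm e^{-\pi/2}Z_{ij}$. The other terms of $\mathbb E_\theta[z_iz_j]$ do not depend on $\theta$. Since $A$ is symmetric,
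$$\mathbb E_1Q(z)-\mathbb E_{-1}Q(z)=\tfrac14e^{-\pi/2}\langle A,Z\rangle .$$

The Gaussian interpolation formula gives
$$\frac{d}{d\theta}\mathbb E_\theta P(z)=\frac1{16}\sum_{i,j}\operatorname{arcsinh}(Z_{ij})\,\mathbb E_\theta[\partial_{ij}P(z)\cos G_i\cos H_j].$$
Let $m$ be the maximum in (1). Since $|\operatorname{arcsinh}t|\le|t|$, integration gives $|\mathbb E_1P-\mathbb E_{-1}P|\le m/8$. Therefore
$$|\langle A,Z\rangle|\le4e^{\pi/2}(2\delta+m/8)\le40\delta+3m.$$

For the last claim, let $L=\max_{z\in K}\|\nabla^2P(z)\|_1$ and consider the compact convex set
$$\{A'+A'':\ \|A'\|_1\le3L,\ \|A''\|_{\infty\to1}\le40\delta\}.$$
At a matrix $Z$ of dual norm one, its support function equals $3L\max_{i,j}|Z_{ij}|+40\delta$. By (1), this is at least $\langle A,Z\rangle$. So no hyperplane separates $A$ from the set, and $A$ belongs to it. ∎

**Lemma 2.** *For every sign correlation $Z$, there is a family of centered Gaussian laws for $(G,H)\in\mathbb R^X\times\mathbb R^X$, indexed by $\theta\in[-1,1]$, with the following properties. Every coordinate has variance $\pi/2$. The marginal laws of $G$ and of $H$ do not depend on $\theta$. Finally, $\mathbb E_\theta[G_iH_j]=\theta\operatorname{arcsinh}Z_{ij}$.*

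*Proof.* We follow Krivine's construction. Let $Z=\mathbb E[uv^{\mathsf T}]$, and write $\operatorname{arcsinh}t=\sum_{m\text{ odd}}a_mt^m$ on $[-1,1]$. The coefficients satisfy $\sum_m|a_m|=\arcsin1=\pi/2$.

For $\theta=\pm1$, let $C_m$ be the entrywise $m$th power of the second moment matrix of $(u,\theta\operatorname{sgn}(a_m)v)$. It is positive semidefinite by the Schur product theorem. The covariance matrix $\sum_m|a_m|C_m$ has all three properties. For other $\theta$, take the corresponding convex combination of these two matrices. ∎

## 5 The Label Complexity of a Quadratic Loss

**Theorem 3 (main theorem).** *Let $Q$ be a quadratic form with values in $[0,B]$, and let $\epsilon\in(0,B/2)$.*

1. *With query access, $Q$ has a nonadaptive $\epsilon$-tester using $O(1+\lambda_{\epsilon/2}(Q)^2/\epsilon^2)$ queries.*
2. *If $Q$ has an $\epsilon$-tester using $q$ queries on $M$ unlabeled examples, then*
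$$\lambda_{80\epsilon}(Q)=O\big(B\,\Gamma(q,M)\log^{3/2}(B/\epsilon)\big).$$

To apply the Rounding Lemma, we need to bound the second derivatives of a tester.

### 5.1 Second Derivatives of Decision Trees

Part 1 of the next lemma follows from known Fourier bounds [Tal20, SSW21] and a standard restriction argument. We include a proof because part 2 uses the same steps.

**Lemma 4.** *Let $T$ be a decision tree of depth at most $q$ on $M$ variables, with outputs in $[0,1]$, and let $z\in K$.*

1. *$\|\nabla^2T(z)\|_1=O(\Gamma(q,M))$.*
2. *If $E$ is the edge set of a bipartite graph of girth greater than $2q$, then $\sum_{\{i,j\}\in E}|\partial_{ij}T(z)|=O(\sqrt q)$.*

*Proof.* Independently leave each variable $i$ free with probability $1/2$, and otherwise fix it to a random sign with mean $2z_i$. The restricted tree $T'$ satisfies $\mathbb ET'(v)=T(z+v/2)$. Thus $\partial_{ij}T(z)=4\mathbb E\,\partial_{ij}T'(0)$, and it suffices to treat $z=0$.

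Let $f$ be uniform, so that $\partial_{ij}T(0)=\mathbb E[T(f)f_if_j]$ for $i\ne j$. Let $\sigma_{ij}$ be the sign of this number. Set $\sigma_{ii}=0$, and in part 2 also set $\sigma_{ij}=0$ outside $E$. Let $i_1,i_2,\dots$ be the queried variables, which we may assume distinct, and put
$$m_t(j)=\sum_{s\le t}\sigma_{ji_s}f_{i_s}.$$
Given the leaf reached, the unqueried variables are still uniform. Hence
$$\sum_{i<j}\sigma_{ij}\partial_{ij}T(0)=\mathbb E\Big[T(f)\sum_tf_{i_t}m_{t-1}(i_t)\Big]\le\Big(\mathbb E\sum_tm_{t-1}(i_t)^2\Big)^{1/2},\tag{2}$$
by Cauchy–Schwarz and the orthogonality of martingale increments.

For each $j$, the process $m_t(j)$ is a martingale with at most $q$ increments, each of size at most one. Azuma's inequality and a union bound give $\mathbb E\max_jm_t(j)^2=O(q\log M)$. The same quantity is also at most $q^2$. This proves part 1.

For part 2, let $d_j$ be the number of queried neighbors of $j$. The queried vertices on one side, together with all their neighbors, span a forest, because a cycle would have length at most $2q$. Counting edges in the two forests gives $\sum_j(d_j-1)_+\le q$.

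Let $m'_t(j)$ be $m_t(j)$ without the term from the first queried neighbor of $j$. It is a martingale, so Doob's inequality gives $\mathbb E\max_tm'_t(j)^2\le4\mathbb E(d_j-1)_+$. As the $i_t$ are distinct, the last expectation in (2) is at most
$$2q+2\sum_j\mathbb E\max_tm'_t(j)^2\le10q.\qquad∎$$

### 5.2 Proof of Theorem 3

For part 1, let $A'$ attain $\lambda=\lambda_{\epsilon/2}(Q)$. If $\lambda=0$, output $c$. Otherwise, draw a pair $(i,j)$ with probability $|A'_{ij}|/\lambda$ and record $c+\lambda\operatorname{sgn}(A'_{ij})f_if_j$. The mean of this value is within $\epsilon/2$ of $Q(f)$, and its variance is at most $\lambda^2$. Averaging $O(1+\lambda^2/\epsilon^2)$ draws suffices.

For part 2, run the tester $\ell=O(\log(B/\epsilon))$ times, take the median, and clip it to $[0,B]$. This lowers the failure probability to $\epsilon/B$. The expected output $P(f)$ therefore satisfies $|P-Q|\le2\epsilon$ on $\{\pm1\}^X$, and by multilinearity on $K$.

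Once its coins and unlabeled examples are fixed, the amplified tester is a decision tree of depth at most $q\ell$ on at most $M\ell$ variables. The polynomial $P$ is an average of such trees. By Lemma 4,
$$\max_{z\in K}\|\nabla^2P(z)\|_1=O\big(B\,\Gamma(q\ell,M\ell)\big)=O\big(B\,\Gamma(q,M)\,\ell^{3/2}\big).\tag{3}$$
The Rounding Lemma with $\delta=2\epsilon$ finishes the proof. ∎

### 5.3 Tightness of Both Bounds

For odd $k$ and uniform $v\in\{\pm1\}^k$, let
$$\gamma_k=\mathbb E[v_1\operatorname{sgn}(v_1+\dots+v_k)]=\tfrac1k\mathbb E|v_1+\dots+v_k|.$$
Khintchine's inequality gives $1/\sqrt{2k}\le\gamma_k\le1/\sqrt k$.

In our first example, the tester reads some training labels and then selects test points that are aligned with them.

**Theorem 5.** *Fix $\epsilon>0$. For every large odd $N$, there is a linear learner with squared loss in $[0,4]$ and $\lambda_{1/2}\ge\sqrt N/5$ that has the following property. For every $M\ge N^3$, its squared loss has an active $\epsilon$-tester using $O(\max\{N^{1/3},\sqrt{N/\log M}\})$ queries on $M$ unlabeled examples.*

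*Proof.* Let $S=[N]$, let $\mathcal D$ be uniform on a disjoint set $\{\pm1\}^N$, and put $w(x,i)=x_i/\sqrt N$. Write $y$ for the training labels and $g$ for the test labels. For $R\subseteq[N]$, put $a_R=\hat g(R)\prod_{i\in R}y_i$, where $\hat g(R)$ is a Fourier coefficient. Then $\sum_Ra_R^2=1$, and the loss is $2-2\beta$, where
$$\beta=N^{-1/2}\sum_ia_{\{i\}}\in[-1,1].$$

*The weight.* Draw $y$ uniformly. Set $u_x=\operatorname{sgn}\langle x,y\rangle$ on test points and $v_i=y_i$ on $S$, and fill all other coordinates with independent uniform signs. The resulting sign correlation has $Z_{xi}=\gamma_Nx_i$ and no other nonzero entries. Thus $|\langle A,Z\rangle|=\gamma_N\sqrt N\ge1/\sqrt2$. On the other hand, $|\langle A,Z\rangle|\le\frac12+\lambda_{1/2}/\sqrt N$. This gives the bound on the weight.

*The tester.* Put
$$s=\max\{N^{1/3},\sqrt{8N/\ln M}\},\qquad\rho=s/N,\qquad\tau=\sqrt{N/s^3}\le1.$$
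Choose $U\subseteq[N]$ by including each index independently with probability $\rho$. Abort if $|U|>2s$, which has probability $o(1)$. Otherwise, query $y$ on $U$. Under the density $\phi(x)=\prod_{i\in U}(1+\tau y_ix_i)$, the mean of $g$ is
$$V=\sum_{R\subseteq U}\tau^{|R|}a_R .$$
We have $\rho\tau\sqrt N=s^{-1/2}$ and $|\sum_{|R|=j}a_R|\le N^{j/2}$. Therefore
$$\mathbb E_UV=a_\emptyset+\beta/\sqrt s+O(1/s).$$

To bound the variance, let $t$ be a Bernoulli variable with mean $\rho\le1/4$. For real $a,b$,
$$\mathbb E(a+\tau tb)^2\le(1+4\rho^2\tau^2)(a^2+b^2/2).$$
Inequalities between positive semidefinite forms are preserved by tensor powers. So for all coefficients $b_R$,
$$\mathbb E\Big(\sum_{R\subseteq U}\tau^{|R|}b_R\Big)^2\le e^{4/s}\sum_R2^{-|R|}b_R^2 .$$
Apply this to each discrete derivative of $V$. The Efron–Stein inequality gives
$$\operatorname{Var}V\le\rho\tau^2e^{4/s}\sum_R|R|2^{1-|R|}a_R^2=O(s^{-2}).$$
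Hence $\sqrt s\,(V-a_\emptyset)=\beta+o(1)$ with probability at least $0.99$. The tester estimates $V$ and $a_\emptyset$ to within $\epsilon/(10\sqrt s)$, using $O(s/\epsilon^2)$ labeled draws from $\phi$ and from $\mathcal D$.

It remains to obtain draws from $\phi$ out of the pool. Accept each unlabeled draw $x$ with probability $\min\{1,\phi(x)/\sqrt M\}$. We have $\mathbb E\phi^2\le e^{2s\tau^2}\le M^{1/4}$, and so $\mathbb E(\phi-\sqrt M)_+\le M^{-1/4}$. The law of an accepted point is thus within $M^{-1/4}=o(s^{-1/2})$ of $\phi$ in total variation. With probability $1-o(1)$, half of the pool yields $\Omega(\sqrt M)$ accepted points, which is more than we need. ∎

**Theorem 6.** *For every odd $k\ge3$, there is a linear learner with squared loss in $[0,2]$ and $\lambda_0=\sqrt k/2$ for which every $\frac1{500}$-tester needs $\Omega(k)$ queries, even with query access.*

*Proof.* Take a $k$-regular bipartite graph of girth greater than $2k$. Let $S=X$ be its $N$ vertices, with $\mathcal D$ uniform. Every $k$-regular bipartite graph has a signed adjacency matrix $\Sigma$ of operator norm at most $2\sqrt{k-1}$ [MSS15]. Put
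$$w=I-\big(I+\Sigma/(2\sqrt k)\big)^{1/2}.$$
The loss is $1+f^{\mathsf T}Af$ with $A=\Sigma/(2N\sqrt k)$, which gives the stated range and weight.

Let $v$ be uniform and let $u=\operatorname{sgn}(\Sigma v)$. Their sign correlation is $Z=\gamma_k\Sigma$, so $\langle A,Z\rangle=\gamma_k\sqrt k/2>1/3$. Amplify a $q$-query tester as in Section 5.2, to depth $q'=O(q)$. If $q'>k$, we are done. Otherwise, (1) and part 2 of Lemma 4 give
$$\tfrac13\le\tfrac{80}{500}+O\big(\sqrt{q'/k}\big),$$
and again $q'=\Omega(k)$. ∎

## 6 Estimating the Performance of Linear Learners

### 6.1 A Converse for Weighted Nearest Neighbors

A linear learner is *$(\lambda,\delta)$-local* if there are weights $w'$, with predictions $h'_f$, such that
$$\mathbb E_x\sum_{i\in S}|w'(x,i)|\le\lambda\qquad\text{and}\qquad\mathbb E_x|h_f(x)-h'_f(x)|\le\delta\ \text{ for every }f.$$
In this subsection we assume $\mathcal D(S)=0$, so test points are new points, as they are under a continuous distribution.

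**Theorem 7.** *Let $p\ge2$ be even and let $\epsilon\in(0,\frac12)$. Suppose a linear learner satisfies $\mathbb E_x|h_f(x)|^{p+1}\le B$ for every $f$. The following hold, with $c>0$ and all implicit constants depending only on $p$ and $B$.*

1. *If the learner is $(\lambda,c\epsilon^p)$-local, then $\mathrm{loss}_p$ has an active $\epsilon$-tester using $(1+\lambda^2)\,\mathrm{poly}(1/\epsilon)$ queries on $N+\mathrm{poly}(1/\epsilon)$ unlabeled examples.*
2. *If $\mathrm{loss}_p$ has an $\epsilon$-tester using $q$ queries on $M$ unlabeled examples, then the learner is $\big(O(\Gamma(q,M)\log^{3/2}\frac1\epsilon),\,O(\epsilon)\big)$-local.*

*Proof.* For part 1, clip predictions to $[-L,L]$, where $L\ge1$. This changes the loss by at most $2^pB/L$, which is at most $\epsilon/4$ for some $L=O(1/\epsilon)$. The clipped loss is bounded by $O(L^p)$ and is $O(L^{p-1})$-Lipschitz in the prediction.

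Let $\delta=c\epsilon^p$. Given $x$, estimate $h'_f(x)$ by importance sampling, using $1+\lceil\lambda^2/\delta^2\rceil$ training points drawn in proportion to $|w'(x,\cdot)|$. Averaged over $x$, the estimate differs from $h_f(x)$ by at most $2\delta$ in expected absolute value. For small $c$, substituting it changes the expected clipped loss by at most $\epsilon/4$. Averaging over $O(L^{2p}/\epsilon^2)$ fresh test points completes the tester.

For part 2, the loss is bounded by a constant. So the argument of Section 5.2 gives a polynomial $P$ that is within $2\epsilon$ of $\mathrm{loss}_p$ and satisfies (3) with a constant in place of $B$. Let $Q(z)=z^{\mathsf T}Az$ be the degree-two part of the multilinear polynomial $\mathrm{loss}_p$, whose degree is at most $p$. By interpolation, there are constants $c_0,\dots,c_p$ depending only on $p$ such that
$$Q(z)=\sum_jc_j\,\mathrm{loss}_p(jz/p).$$
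Apply the Rounding Lemma to $Q$ and $\sum_jc_jP(jz/p)$. We obtain $\lambda_{O(\epsilon)}(Q)\le\lambda$ for some $\lambda=O(\Gamma(q,M)\log^{3/2}\frac1\epsilon)$.

We next identify the block of $A$ that joins test points to training points. Let $\psi(t)=\frac12((1+t)^p-(1-t)^p)$. For a sign $b$, the quantity $(t-b)^p$ equals $-b\psi(t)$ plus a function of $t$ alone. So for $x\notin S$ and $i\in S$,
$$A_{xi}=-\tfrac12\mathcal D(x)\,\tilde w(x,i),\qquad\tilde w(x,i)=\mathbb E_f[f_i\,\psi(h_f(x))],$$
where $f$ is uniform. Restricting an approximating matrix to this block shows that the weights $\tilde w$ are $(2\lambda,O(\epsilon))$-local. Let $\tilde w'$ witness this.

Finally, we compare $\tilde w$ with $w$. Put $a_x=\mathbb E_f\psi'(h_f(x))$. Since $p$ is even, $\psi'\ge p$ everywhere, and so $a_x\ge p$. Flipping $f_i$ and using the mean value theorem gives $\tilde w(x,i)=w(x,i)\,\mathbb E\psi'(\zeta)$ for some $\zeta$ with $|\zeta-h_f(x)|\le2|w(x,i)|$. Write $r_x=\|w(x,\cdot)\|_2$. The bound $|\psi''(t)|=O((1+|t|)^{p-2})$ and Khintchine's inequality yield
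$$\sum_i|\tilde w(x,i)-a_xw(x,i)|=O\big(r_x^2(1+r_x)^{p-2}\big).$$
The right side has mean $O(1)$ over $x$, because $r_x^p\le\mathbb E_f|h_f(x)|^p$. Therefore the weights
$$w'(x,i)=w(x,i)+\frac{\tilde w'(x,i)-\tilde w(x,i)}{a_x}$$
have mean total magnitude $O(\lambda+1)$. For every $f$, their predictions are within $O(\epsilon)$ of $h_f$ on average. ∎

### 6.2 Least Squares

Let $X$ be a finite abelian group with the uniform distribution, and let $\Lambda$ be a set of characters closed under conjugation. Least squares over the span of $\Lambda$, trained on all of $X$, has loss
$$Q_\Lambda(f)=1-\sum_{\chi\in\Lambda}|\hat f(\chi)|^2 .$$
The loss after training on a growing i.i.d. sample converges to $Q_\Lambda$ uniformly in $f$. So for large samples, all three models of [BH18] ask for this quantity.

**Theorem 8.** *Fix $\epsilon\in(0,\frac1{640}]$ and let $d$ be large. With query access, the number of queries needed by an $\epsilon$-tester for $Q_\Lambda$ is*

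1. *between $\Omega(\log^{2/3}d)$ and $O(\log^2d)$, for trigonometric polynomials of degree at most $d$ on $\mathbb Z_n$, for every $n>3d$;*
2. *$2^{\Theta(d)}$, for polynomials of degree at most $d$ on $\{\pm1\}^n$, for every $n\ge2d$.*

We first express the weight as an approximate spectral norm. For $\nu:X\to\mathbb R$, write $F_\nu(\chi)=\sum_t\nu(t)\operatorname{Re}\chi(t)$. Let $\|\Lambda\|_\delta$ be the least $\|\nu\|_1$ such that $|F_\nu(\chi)-\mathbf 1_\Lambda(\chi)|\le\delta$ for all $\chi$.

**Lemma 9.** $\|\Lambda\|_{2\delta}-1\le\lambda_\delta(Q_\Lambda)\le\|\Lambda\|_\delta+1$.

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $\Lambda$, divided by $|X|$. The matrix of $Q_\Lambda$ is $-\Pi$ with its diagonal removed, and that diagonal has $\ell_1$ norm at most one.

For the upper bound, we may assume $\nu(t)=\nu(-t)$. The matrix with entries $\nu(x'-x)/|X|$ has $\ell_1$ norm $\|\nu\|_1$. It is within $\delta/|X|$ of $\Pi$ in operator norm, and hence within $\delta$ in $\|\cdot\|_{\infty\to1}$.

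For the lower bound, suppose $\|\Pi-A'\|_{\infty\to1}\le\delta$, and put $\nu(t)=\sum_xA'_{x,x+t}$. If $a$ and $b$ are the real and imaginary parts of $\chi$, then $F_\nu(\chi)=a^{\mathsf T}A'a+b^{\mathsf T}A'b$. The same expression with $\Pi$ in place of $A'$ equals $\mathbf 1_\Lambda(\chi)$. So the two differ by at most $2\delta$. ∎

The norm estimates below use known ideas. The first uses Fejér's polynomials. The second is a reduction from spectral norm to degree in the style of Krause and Pudlák [KP97]; see [AFK17] for general symmetric functions.

*Proof of Theorem 8.* By Theorem 3 and Lemma 9, it suffices to bound $\|\Lambda\|_{\epsilon/2}$ from above and $\|\Lambda\|_{1/4}$ from below.

*The circle.* The Dirichlet kernel represents $\mathbf 1_\Lambda$ exactly. It satisfies $|\nu(t)|\le\min\{\frac{2d+1}n,\frac1{2|t|}\}$ for $|t|\le n/2$, so its norm is $O(\log d)$.

Conversely, suppose $\nu$ has error at most $1/4$. Index the characters by their frequencies and put $\alpha_t=2\pi t/n$. The frequencies $d+1,\dots,2d$ lie outside $\Lambda$, so
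$$\frac12\sum_{j=1}^d\frac1j\le\sum_{j=1}^d\frac{F_\nu(d-j)-F_\nu(d+j)}j=\sum_t2\nu(t)\sin(d\alpha_t)\sum_{j=1}^d\frac{\sin(j\alpha_t)}j .$$
The inner sum is bounded by an absolute constant. Hence $\|\nu\|_1=\Omega(\log d)$.

*The hypercube, lower bound.* Index the characters by sets $R\subseteq[n]$, so that $F_\nu(R)=\sum_t\nu(t)\prod_{i\in R}t_i$. Suppose $\nu$ has error at most $1/4$. Take $b=\lfloor d/3\rfloor$ disjoint blocks of six coordinates. For $r\in\{0,1\}^b$, form $R$ by choosing $2+2r_j$ coordinates uniformly from block $j$, independently for each $j$. Then $\mathbb E_RF_\nu(R)$, as a function of $r$, is within $1/4$ of the threshold function $\mathbf 1[\sum_jr_j\le d/2-b]$.

For a fixed $t$, the expectation $\mathbb E_R\prod_{i\in R}t_i$ factors over the blocks. A block on which $t$ is constant contributes $1$. Any other block contributes a factor of magnitude $1/3$, $1/15$ or $1/5$. So if $t$ is nonconstant on $m$ blocks, this expectation has degree at most $m$ in $r$ and magnitude at most $3^{-m}$.

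Discard the terms with $m>\log_3(12\|\nu\|_1)$. This adds error at most $1/12$. Approximating a threshold at $b/2+O(1)$ to within $1/3$ requires degree $\Omega(b)$ [Pat92]. Therefore $\|\nu\|_1=2^{\Omega(d)}$.

*The hypercube, upper bound.* Let $m\ge d$. V. Markov's coefficient inequality states that a polynomial $\sum_{j\le m}a_j\rho^j$ bounded by one on $[-\frac12,\frac12]$ has $|a_j|\le(2m)^j/j!$. Thus the functional that sends it to $\sum_{j\le d}a_j$ has norm at most $8^de^{m/4}$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-\frac12,\frac12]$ with at most this total variation such that
$$\int\rho^j\,d\mu=\mathbf 1[j\le d]\qquad\text{for all }j\le m.$$
Its higher moments have magnitude at most $2^{-m}8^de^{m/4}$, which is at most $\epsilon/2$ for some $m=O(d+\log\frac1\epsilon)$. The product distribution $\nu_\rho$ with coordinate means $\rho$ has $F_{\nu_\rho}(R)=\rho^{|R|}$. So $\nu=\int\nu_\rho\,d\mu$ has error at most $\epsilon/2$ and norm $2^{O(d)}$. ∎

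## 7 Estimating the Performance of Nonlinear Learners

A *predictor* for a learner receives $x$, queries $f$, and outputs a number. For every $f$, its expected absolute difference from $h_f(x)$, over $x\sim\mathcal D$ and its own coins, must be less than $1/2$.

For the linear learners of Theorem 7, a $q$-query tester of small constant accuracy yields a predictor with $O(q^3)$ queries, by importance sampling from $w'$. No bound of this kind holds for quadratic learners.

**Theorem 10.** *For every large power of two $N$, there are two learners with predictions in $[-1,1]$, each with a distribution satisfying $\mathcal D(S)=0$, such that the following hold with query access.*

1. *The first is quadratic in the labels. For every $\epsilon$, its squared loss has an $\epsilon$-tester using $\mathrm{poly}(1/\epsilon)$ queries. Every predictor for it needs $\Omega(\log N)$ queries.*
2. *For every $\epsilon$, the absolute loss of the second has an $\epsilon$-tester using $\mathrm{poly}(1/\epsilon)$ queries. Every predictor for it needs $\Omega(N)$ queries.*

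The idea is that whenever the test labels correlate with the predictions, they encode information that the tester can check against the training labels. The decoding follows Goldreich and Levin [GL89] and resembles the coordinate oracles of De, Mossel and Neeman [DMN19].

*Proof.* For a code $\mathcal C\subseteq\{\pm1\}^N$, let $\mathcal D$ be uniform on $\{\pm1\}^{\mathcal C}$. Write $y$ for the training labels and $g$ for the test labels. The learner predicts
$$h_f(x)=\sum_{c\in\mathcal C}\omega_c\,x_c,\qquad\omega_c=\omega(\langle y,c\rangle/N).$$

- For the first learner, identify $S$ with $\mathbb F_2^{\log_2N}$, let $\mathcal C$ be its $N$ characters, and let $\omega(t)=t^2$.
- For the second, let $\mathcal C$ have $2^{\Omega(N)}$ words at pairwise distance at least $N/4$, and let $\omega(t)=\max\{0,4t-3\}$.

In both cases $\omega_c\ge0$ and $\sum_c\omega_c\le1$. Moreover, if $y=c\in\mathcal C$, then $h_f(x)=x_c$.

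*Prediction.* Fix $g\equiv1$ and choose $y=c$ uniformly from $\mathcal C$. After clipping its output to $[-1,1]$, a predictor has mean error equal to one minus its correlation with $x_c$. For each $x$, the best correlation with $r$ queries is attained by a decision tree on $y$ with leaves $\pm1$. There are at most $(2N)^{2^r}$ such trees.

By Hoeffding's inequality, a fixed tree has correlation above $1/4$ for at most an $e^{-|\mathcal C|/32}$ fraction of the points $x$. If $2^r\ln(2N)\le|\mathcal C|/64$, the overall correlation is therefore at most $\frac14+e^{-|\mathcal C|/64}\le\frac12$. So a predictor needs $r\ge\log_2|\mathcal C|-O(\log\log N)$.

*Estimation.* Let $\hat g_c=\mathbb E[g(x)x_c]$ and $\beta=\sum_c\omega_c\hat g_c$. The absolute loss is $1-\beta$. The squared loss of the first learner is $1-2\beta+\sum_c\omega_c^2$. The last sum equals $\mathbb E[y_iy_jy_ky_{i+j+k}]$ for uniform $i,j,k\in S$, so it can be estimated directly.

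It remains to estimate $\beta$. Let $\eta=\epsilon/10$, and call $c$ *heavy* if $|\hat g_c|\ge\eta$. At most $\eta^{-2}$ words are heavy, and any set of other words contributes at most $\eta$ to $\beta$ in absolute value.

Draw uniform points $v_1,\dots,v_m\in\{\pm1\}^{\mathcal C}$. For each $b\in\{\pm1\}^m$, define
$$O_b(x)=\operatorname{sgn}\sum_{\emptyset\ne J\subseteq[m]}\Big(\prod_{j\in J}b_j\Big)\,g\Big(x\prod_{j\in J}v_j\Big),$$
where products of points are coordinatewise. Fix $x$ and a heavy $c$, and take $b_j=(v_j)_c$. The summands are then pairwise independent with mean $\hat g_cx_c$. By Chebyshev's inequality, $O_b(x)\ne\operatorname{sgn}(\hat g_c)x_c$ with probability at most $1/((2^m-1)\eta^2)$.

Let $\kappa$ be a small absolute constant, and choose $2^m=\Theta(\eta^{-4})$ large enough. By Markov's inequality and a union bound, the following holds with probability at least $0.99$: for every heavy $c$, some candidate $\pm O_b$ is $\kappa$-close to the dictator function $x\mapsto x_c$.

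There is a test making $O(1)$ queries, each uniformly distributed, that always accepts dictators and rejects with constant probability every function that is $\frac1{10}$-far from all dictators [O14, Section 7.1]. It rejects a function that is $\kappa$-close to a dictator with probability $O(\kappa)$. By repeating it, we retain all $\kappa$-close candidates and discard all $\frac1{10}$-far ones.

For a retained candidate $O$, the majority of $O(xv)O(v)$ over independent uniform $v$ evaluates its nearest dictator at any chosen $x$. We remove duplicates by comparing these dictators on random points.

For each remaining dictator $x\mapsto x_c$, we estimate $\hat g_c$ by sampling. Evaluating the dictator at the point $(c'_i)_{c'\in\mathcal C}$ returns the bit $c_i$. So we can also estimate $\langle y,c\rangle/N$, and hence $\omega_c$. We estimate each product $\omega_c\hat g_c$ to within $\eta/2^{m+1}$ and add the results. The sum is within $2\eta$ of $\beta$.

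There are $\mathrm{poly}(1/\epsilon)$ randomized steps. Repeating each $O(\log\frac1\epsilon)$ times keeps the total failure probability below $1/3$ and the number of queries at $\mathrm{poly}(1/\epsilon)$. ∎
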